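# Sharp Limits of Output Corridor Control by Threshold-Triggered Dosing of a Third-Order Cascade

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stable positive cascade of three first-order blocks with distinct rates is considered. It receives an impulse of fixed weight whenever its output falls through a threshold. The steady-state output corridors that this rule can maintain are characterized by two constants $1<R_c<R_g$, computed from scalar equations. A corridor can be maintained from a set of initial states of positive measure if and only if the ratio of its bounds exceeds $R_c$. It can be maintained after every loading dose that lifts the output above the threshold if and only if the ratio is at least $R_g$. The bound $R_c<9/8$ holds for all plants in the class. These results follow from a global analysis of the closed loop: every solution either stops firing or converges to a cycle with one or two impulses per period, and convergence to the latter is confined to a null set. For a published cohort of neuromuscular blockade models, the clinical corridor is shown to be wide enough for convergence after every such loading dose.

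## 1. Introduction

An event-based controller acts when the measured signal calls for it. Its simplest form applies an impulse each time the output reaches a given level (Åström and Bernhardsson, 2002). Dosing on demand is an instance of this principle: after a loading dose, the drug effect is monitored, and a standard maintenance dose is given whenever the effect has worn off to a chosen level.

The usual aim of dosing is to keep the output within a corridor. For a third-order cascade, Medvedev and Proskurnikov (2026a) proved that every positive corridor is spanned by a 1-cycle, that is, a periodic solution with one impulse per period. They also observed that the output keeps falling for some time after an impulse, so that a dose given at the lower bound of the corridor comes too late. The obvious remedy is to give the same dose at a somewhat higher level. The level can always be chosen so that the desired 1-cycle is a solution of the closed loop. The question addressed here is whether the dosing then settles on that solution.

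Earlier work on the corridor problem concerns pulse-modulated feedback, which computes the dose and the next firing time from a sample of the output (Medvedev et al., 2023). For third-order plants, an exact criterion of local stability is available (Medvedev et al., 2025b), while the global dynamics can be chaotic (Medvedev et al., 2025a). Conditions of global attractivity have been obtained for first-order plants, where one threshold-triggered impulse already places the state on the 1-cycle (Medvedev and Proskurnikov, 2026b). Oscillations generated by level crossings have a long history in relay feedback (Tsypkin, 1984), where global stability can be certified for individual plants by linear matrix inequalities (Gonçalves et al., 2001). In reset control, level crossings can produce chaos with a third-order plant (Baños and Barreiro, 2021). None of these results covers the rule studied here.

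This paper makes two contributions. First, the asymptotic behavior of the third-order cascade under the threshold rule is classified for all thresholds and doses. Second, the classification is turned into necessary and sufficient conditions for solving the corridor problem. The remedy fails for sufficiently narrow corridors, whatever threshold and dose are chosen, and it works at least locally once the upper bound exceeds the lower one by 12.5%. The main step is to show that the return map reverses a partial order. Convergence then follows by an argument from the theory of planar competitive maps (de Mottoni and Schiaffino, 1981; Hale and Somolinos, 1983; Smith, 1998), and the possible limits are identified by counting zeros of exponential sums.

Section 2 formulates the problem and Section 3 recalls the properties of 1-cycles. The results are stated in Section 4, applied to neuromuscular blockade in Section 5, and proved in Section 6.

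## 2. Problem definition

Consider the plant

$$
\dot x=Ax+Bu,\qquad y=Cx, \tag{1}
$$

$$
A=\begin{bmatrix}-a_1&0&0\\ g_1&-a_2&0\\ 0&g_2&-a_3\end{bmatrix},\quad
B=\begin{bmatrix}1\\0\\0\end{bmatrix},\quad C=\begin{bmatrix}0&0&1\end{bmatrix},
$$

where $a_1,a_2,a_3>0$ are distinct and $g_1,g_2>0$. Permuting the $a_i$ gives another minimal realization of the transfer function $W(s)=g_1g_2/\prod_i(s+a_i)$. After a linear change of state, it can therefore be assumed that

$$
a_1>a_2>a_3 .
$$

The impulse response is

$$
g(t)=Ce^{At}B=\sum_{i=1}^3c_ie^{-a_it},\qquad c_i=\frac{g_1g_2}{\prod_{j\ne i}(a_j-a_i)} .
$$

Here $c_1,c_3>0>c_2$. For any function $\psi$, the sum $\sum_i c_i\psi(a_i)$ is $g_1g_2$ times the second divided difference of $\psi$ at $a_1,a_2,a_3$. In particular, $\sum c_i=\sum c_ia_i=0$.

Given a threshold $\theta>0$ and a weight $\lambda>0$, the *threshold feedback* is

$$
x(t^+)=x(t^-)+\lambda B\qquad\text{whenever}\quad y(t)=\theta,\ \ \dot y(t)<0, \tag{2}
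$$

with $\dot x=Ax$ at all other times. Since $CB=CAB=0$, both $y$ and $\dot y$ are continuous. One impulse is fired per crossing. Letting the weight depend on the output at the firing time would add no generality, because that output always equals $\theta$.

Denote the firing times by $t_0<t_1<\dots$. The states $X_n=x(t_n^-)$ lie in the half-plane

$$
\Gamma=\{x:\ Cx=\theta,\ CAx<0\},
$$

and a solution is specified by $X_0\in\Gamma$. The terms "almost every" and "null set" refer to area in $\Gamma$. A solution is *sustained* if it has infinitely many firings. Otherwise it *stalls*: some dose fails to bring the output back above the threshold, and $y(t)\to0$.

A *loading dose* is an impulse of weight $\lambda_0>\theta/\max_{t\ge0} g(t)$ applied to the plant at rest. The output then rises above $\theta$, and $X_0$ is the state at which it falls back to $\theta$.

**Output corridor problem for threshold feedback.** Given $0<y^*_{\min}<y^*_{\max}$, find $(\theta,\lambda)$ such that

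$$
y^*_{\min}\le\liminf_{t\to\infty}y(t)\le\limsup_{t\to\infty}y(t)\le y^*_{\max}. \tag{3}
$$

A pair $(\theta,\lambda)$ solves the problem *robustly* if (3) holds for a set of states $X_0$ of positive area. It solves the problem *for all loading doses* if (3) holds for every solution started by a loading dose.

## 3. Background

**1-cycles.** The periodic response to impulses of weight $\lambda$ and period $T$ has the output $\lambda z(\tau,T)$, where $\tau\in[0,T]$ is the time since the last impulse and

$$
z(\tau,T)=Ce^{A\tau}(I-e^{AT})^{-1}B=\sum_{i=1}^3\frac{c_ie^{-a_i\tau}}{1-e^{-a_iT}} . \tag{4}
$$

This formula is used for all real $\tau$. The partial derivatives with respect to the two arguments are written $z_\tau$ and $z_T$. Let $t_*>0$ be the peak time of $g$.

**Proposition 1** (Medvedev and Proskurnikov, 2026a, Sections 3 and 6). *For every $T>0$ one has $z(0,T)=z(T,T)$, and $z_\tau(\cdot,T)$ has exactly two real zeros. They depend continuously on $T$ and satisfy $0<\tau_1(T)<\tau_2(T)<\min(T,t_*)$. The derivative $z_\tau$ is positive on $(\tau_1,\tau_2)$ and negative outside $[\tau_1,\tau_2]$. The extreme values $z_{\min}(T)=z(\tau_1,T)$ and $z_{\max}(T)=z(\tau_2,T)$ are positive and tend to infinity as $T\to0$. The ratio*

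$$
R(T)=z_{\max}(T)/z_{\min}(T)
$$

*is continuous, tends to $1$ as $T\to0$, and tends to infinity as $T\to\infty$.*

**The nominal period.** Differentiating (4) and expanding in a geometric series gives

$$
z_T(\tau,T)=\sum_{j\ge1}z_\tau(\tau+jT,T)<0,\qquad \tau\ge0 . \tag{5}
$$

Hence $z(0,T)$ decreases from $\infty$ to $0$, and the equation

$$
\lambda z(0,T)=\theta \tag{6}
$$

has a unique root $T$, called the *nominal period*. As $z_\tau(0,T)<0$, system (1), (2) has exactly one 1-cycle. Its period is $T$, and its state at the firing times is $X^*=\lambda(e^{-AT}-I)^{-1}B$.

**2-cycles.** A *2-cycle* is a periodic response to impulses of weight $\lambda$ at alternating intervals $T_1>T_2>0$, such that $y=\theta$ and $\dot y\le0$ at every impulse. Time shifts are not distinguished. The cycle is *grazing* if $\dot y=0$ at an impulse. A grazing cycle does not obey (2), but has to be admitted as a possible limit of solutions.

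A solution *converges* to a cycle if its states $X_n$ and intervals $t_{n+1}-t_n$ tend to those of the cycle along even and along odd $n$. Convergence to the 1-cycle implies $\liminf y=\lambda z_{\min}(T)$ and $\limsup y=\lambda z_{\max}(T)$.

## 4. Main results

Define the periods $T_c$ and $T_g$ by

$$
\sum_{i=1}^3\frac{c_ia_i}{\sinh(a_iT_c)}=0,\qquad
z(0,T_g)=\max_{t>0}\frac{g(t)}{1-e^{-a_3t}} . \tag{7}
$$

The first equation has a unique positive root by Lemma 4 below. In the second one, the maximum is attained because the quotient tends to zero as $t\to0$ and as $t\to\infty$, and the root is unique by (5). Set

$$
R_c=R(T_c),\qquad R_g=R(T_g).
$$

These numbers depend only on the ratios of the rates $a_i$.

**Theorem 1.** *Consider plant (1) under feedback (2), and let $r=y^*_{\max}/y^*_{\min}$.*

*(a) The corridor problem can be solved robustly if and only if $r>R_c$.*

*(b) It can be solved for all loading doses if and only if $r\ge R_g$.*

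*(c) For every plant (1), one has $1<R_c<9/8$ and $R_c<R_g$.*

*When the condition in (a) or (b) holds, a corresponding solution is given by*

$$
R(T^*)=r,\qquad \lambda^*=\frac{y^*_{\max}}{z_{\max}(T^*)},\qquad \theta^*=\lambda^*z(0,T^*). \tag{8}
$$

Necessity requires more than an instability test for the 1-cycle, since a narrow corridor might be maintained by some other oscillation. The next theorem excludes this possibility. The multipliers of the 1-cycle are the eigenvalues of the Jacobian of the map $X_n\mapsto X_{n+1}$ at $X^*$.

**Theorem 2.** *Consider system (1), (2) with arbitrary $\theta,\lambda>0$ and nominal period $T$. Then $T_c<T_g$, and the following statements hold.*

*(i) The multipliers of the 1-cycle are real and satisfy $\mu_1<\mu_2<0$ and $\mu_2>-1$. The sign of $\mu_1+1$ is that of $T-T_c$.*

*(ii) There is at most one 2-cycle, and there is none unless $T_c<T<T_g$. Every sustained solution converges to the 1-cycle or to the 2-cycle. The latter happens only for a null set of initial states.*

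*(iii) If $T\le T_c$, almost every solution stalls.*

*(iv) If $T_c<T<T_g$, convergence to the 1-cycle and stalling each occur on a nonempty open set of initial states. Every sufficiently large loading dose leads to stalling.*

*(v) If $T\ge T_g$, every solution started by a loading dose converges to the 1-cycle.*

In particular, threshold feedback produces neither chaos nor cycles with more than two impulses in the least period. By (6), $T$ increases with $\lambda/\theta$, so that (iii)–(v) describe small, intermediate, and large maintenance doses. Both theorems are proved in Section 6.

## 5. Application to neuromuscular blockade

### 5.1 Patient models

The atracurium models examined by Medvedev and Proskurnikov (2026a) have a linear part of the form (1) with $(a_1,a_2,a_3)=(10\alpha,4\alpha,\alpha)$. The measured signal, in percent, is

$$
\varphi(y)=\frac{100\,C_{50}^\gamma}{C_{50}^\gamma+y^\gamma}.
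$$

The parameters $\alpha$ and $\gamma$ are patient-specific, and $\gamma\le5.5619$ for all 48 models in the cohort. As $\varphi$ is decreasing, rule (2) prescribes a bolus whenever the monitor reading rises through $\varphi(\theta)$. The clinical range $2\le\varphi(y)\le10$ corresponds to

$$
r=(49/9)^{1/\gamma}>1.35 .
$$

### 5.2 Convergence of threshold-triggered dosing

The constants $R_c$ and $R_g$ are common to all the models. Numerical solution of (7) gives

$$
\alpha T_c\approx0.367,\quad R_c\approx1.028,\qquad \alpha T_g\approx0.535,\quad R_g\approx1.078 .
$$

The inequality $r>R_g$ can also be checked without solving these equations. Up to a common factor, $(c_1,c_2,c_3)=(1,-3,2)$. With this normalization, the quotient in (7) exceeds $2.4$ at $\alpha t=0.25$, whereas $z(0,0.6/\alpha)<2.2$. Thus $T_g<0.6/\alpha$, and Lemma 2 below yields $R_g<1.19$.

Consequently, for each model in the cohort, the individualized rule (8) leads to the corridor-spanning 1-cycle after every loading dose. This conclusion concerns the steady state. Whether $\lambda^*$ is a clinically acceptable dose is a separate question, treated in the cited paper.

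## 6. Proofs of the main results

### 6.1 Zeros of exponential sums and the corridor ratio

The following fact is classical (Pólya and Szegő, 1976, Part V, Problem 75).

**Lemma 1.** *Let $b_j$ be distinct real numbers and let $p_j$ be real polynomials of degree less than $m_j$. Unless it vanishes identically, the finite sum $\sum_jp_j(t)e^{b_jt}$ has at most $\sum_jm_j-1$ real zeros, counted with multiplicity.*

Thus a nonzero *free response* $Ce^{At}v$ has at most two real zeros. Since $g$ has a double zero at the origin and $\ddot g(0)>0$, it is positive for all real $t\ne0$.

The next lemma is auxiliary. Its first assertion is equivalent to the monotonicity of the design function $R/(R-1)$, observed numerically by Medvedev and Proskurnikov (2026a). Write $f_0(s)=s/\sinh s$, and let $\zeta$ be the Riemann zeta function.

**Lemma 2.** *The function $R$ is strictly increasing. If $\varepsilon=\zeta(3)a_1a_2a_3T^3/(4\pi^3)<1$, then $R(T)\le(1+\varepsilon)/(1-\varepsilon)$.*

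*Proof.* Suppose that $R(T)=R(\tilde T)$ and put $k=z_{\min}(T)/z_{\min}(\tilde T)$. The free responses $z(\tau_1(T)+t,T)$ and $kz(\tau_1(\tilde T)+t,\tilde T)$ have equal values and zero derivatives at $t=0$, so they differ by a multiple of $g$. Their maxima over $t>0$ are attained and equal, and $g>0$ there. Hence the responses coincide.

Comparing the coefficients of $e^{-a_it}$ shows that

$$
a\mapsto\ln(1-e^{-aT})-\ln(1-e^{-a\tilde T})
$$

agrees with an affine function at $a_1,a_2,a_3$. Its second derivative, $[f_0(a\tilde T/2)^2-f_0(aT/2)^2]/a^2$, therefore vanishes at some $a>0$. As $f_0$ is positive and strictly decreasing on $(0,\infty)$, it follows that $T=\tilde T$. So $R$ is injective, and it is increasing by Proposition 1.

The Fourier coefficients of $z(\cdot,T)$ on $[0,T]$ are $W(2\pi\mathrm ik/T)/T$. Hence, on this interval,

$$
\left|\frac{Tz(\tau,T)}{W(0)}-1\right|\le2\sum_{k\ge1}\frac{a_1a_2a_3T^3}{(2\pi k)^3}=\varepsilon ,
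$$

which gives the bound. ∎

### 6.2 The return map

Use $(x_1,x_2)$ as coordinates on $\Gamma$, which becomes the half-plane $g_2x_2<a_3\theta$. Tangent vectors $(v_1,v_2,0)^\top$ are identified with $(v_1,v_2)$. Introduce the cones

$$
K=\{v:\ v_1\ge0,\ v_2\ge0\},\qquad L=\{v:\ v_1\le0\le v_2\}.
$$

Write $x\le\tilde x$ if $\tilde x-x\in K$, and $x\ll\tilde x$ if $\tilde x-x\in\operatorname{int}K$. The free response of a tangent vector is

$$
w_v(t)=Ce^{At}v=v_1g(t)+v_2g_2\frac{e^{-a_3t}-e^{-a_2t}}{a_2-a_3}.
$$

The last fraction has the sign of $t$. Thus, for $v\neq0$,

$$
v\in K\ \Rightarrow\ w_v>0\text{ on }(0,\infty),\qquad v\in L\ \Rightarrow\ w_v<0\text{ on }(-\infty,0). \tag{9}
$$

For $x\in\Gamma$, let $y_x(t)=Ce^{At}(x+\lambda B)$. Another firing occurs exactly when $x$ belongs to the open set

$$
U=\{x\in\Gamma:\ y_x(t)>\theta\text{ for some }t>0\}.
$$

For $x\in U$, the function $y_x$ has a trough below $\theta$ at a time $\sigma_1>0$ and a peak above $\theta$ at a time $\sigma_2>\sigma_1$. By Lemma 1, these are the only zeros of $\dot y_x$, and they are simple. There is thus a unique time $\sigma(x)>0$ at which $y_x$ falls through $\theta$, and $\sigma(x)>\sigma_2$. By the implicit function theorem, the return map

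$$
Q:U\to\Gamma,\qquad Q(x)=e^{A\sigma(x)}(x+\lambda B),
$$

is smooth, also as a function of $\lambda$. With $\sigma=\sigma(x)$, its Jacobian is given by

$$
Q'(x)v=e^{A\sigma}v+\delta\,AQ(x),\qquad \delta=\frac{w_v(\sigma)}{|CAQ(x)|}. \tag{10}
$$

**Lemma 3.**

*(a) If $x\in U$, $\tilde x\in\Gamma$, and $x\le\tilde x$, then $\tilde x\in U$.*

*(b) The image $Q(U)$ lies in the triangle $\Delta=\{x\in\Gamma:\ 0<g_1x_1<a_2x_2\}$.*

*(c) All entries of the $2\times2$ matrix $Q'(x)$ are negative, and*

$$
\det Q'(x)=e^{-(a_1+a_2+a_3)\sigma(x)}\frac{CAx}{CAQ(x)}>0. \tag{11}
$$

*(d) Let $x,\tilde x\in U$ be distinct. If $x\le\tilde x$, then $Q(\tilde x)\ll Q(x)$. If $Q(\tilde x)-Q(x)\in L$, then $\tilde x-x\in-L$.*

*Proof.* (a) This follows from (9), since $y_{\tilde x}=y_x+w_{\tilde x-x}$.

(b) Along the trajectory from $x+\lambda B$ to $Q(x)$, the function $g_2\dot x_2=\ddot y_x+a_3\dot y_x$ is positive at $\sigma_1$ and negative at $\sigma_2$. Being a combination of two exponentials, it has a single zero, which is simple, and stays negative afterwards. Hence $g_1x_1<a_2x_2$ at time $\sigma$. At the zero, $-g_1a_1x_1=\ddot x_2<0$. So $x_1$ is positive there, and therefore along the whole trajectory.

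(c) Take $v\in K\setminus\{0\}$ and put $\tilde v=Q'(x)v$. By (9), the number $\delta$ in (10) is positive. The free response

$$
w(t)=w_{\tilde v}(t-\sigma)=w_v(t)+\delta\,\dot y_x(t)
$$

satisfies

$$
w(0)=\delta\,\dot y_x(0)<0,\qquad w(\sigma_1)=w_v(\sigma_1)>0,\qquad w(\sigma)=0 .
$$

It has one zero in $(0,\sigma_1)$ and another at $\sigma$. By Lemma 1, both are simple and there are no others. Consequently, $g_2\tilde v_2=\dot w(\sigma)<0$, and $w<0$ on $(-\infty,0]$.

Since $w$ has two zeros, it contains all three exponentials. The term $c_1\tilde v_1e^{-a_1(t-\sigma)}$ dominates as $t\to-\infty$, so $\tilde v_1<0$. Taking the two coordinate vectors for $v$ shows that all entries of $Q'(x)$ are negative.

The determinant formed by the first two coordinate vectors of $\mathbb R^3$ and $A(x+\lambda B)$ equals $CAx$. By (10), the determinant of their images under $e^{A\sigma}$ equals $CAQ(x)\det Q'(x)$. This proves (11).

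(d) If $x\le\tilde x$, the segment between these points lies in $U$ by (a). Integrating $Q'$ along it proves the first claim.

For the second claim, observe that a point $\xi\in\Gamma$ belongs to $Q(U)$ if and only if

$$
\xi_1>0\quad\text{and}\quad Ce^{At}\xi<\theta\ \text{ for some }t<0. \tag{12}
$$

Necessity follows from (b) and the existence of the trough. Conversely, (12) implies that $Ce^{At}\xi\to+\infty$ as $t\to-\infty$. This response then has a trough below $\theta$ followed by a peak above $\theta$, both at negative times, and no other stationary points. So it falls through $\theta$ at exactly one negative time. The state at that time, minus $\lambda B$, is the unique preimage of $\xi$.

Together with (11), this shows that $Q$ is a diffeomorphism onto its image. By (9) and (12), if two points of $Q(U)$ differ by a vector of $L$, the segment between them lies in $Q(U)$. By (c), the inverse of $Q'$ has negative diagonal and positive off-diagonal entries, so it maps $L$ into $-L$. Integration along the segment completes the proof. ∎

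### 6.3 Impulse trains with alternating intervals

Consider the periodic response to impulses of weight $\lambda$ at alternating intervals

$$
T_1=S(1+\rho),\qquad T_2=S(1-\rho),\qquad S>0,\quad 0\le\rho<1 .
$$

The input is the sum of two trains of period $2S$. Hence the output at the end of the interval $T_i$ is

$$
Y_i=\lambda\,[z(0,2S)+z(T_i,2S)]. \tag{13}
$$

For $\rho=0$, this equals $\lambda z(0,S)$. Define

$$
f_\rho(s)=\frac{\sinh\rho s}{\rho\sinh s},\qquad D(\rho,S)=\sum_{i=1}^3c_if_\rho(a_iS).
$$

These functions extend smoothly to $\rho=0$, with $f_0$ as above. From (4),

$$
z(S-\rho S,2S)-z(S+\rho S,2S)=\rho D(\rho,S),\qquad D(0,S)=-2S\,z_\tau(S,2S). \tag{14}
$$

In particular, $Y_2-Y_1=\lambda\rho D$, and the first equation in (7) reads $D(0,T_c)=0$.

**Lemma 4.**

*(a) At every zero of $D$ in $[0,1)\times(0,\infty)$, one has $\partial_SD>0$.*

*(b) The function $D(0,\cdot)$ has a unique positive zero $T_c$, and $D(0,S)$ has the sign of $S-T_c$. For $S>T_c$, one has $\tau_2(2S)<S$.*

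*(c) For $S\le T_c$, the function $D(\cdot,S)$ is negative on $(0,1)$. For $S>T_c$, it has exactly one zero $\rho(S)\in(0,1)$, at which $\partial_\rho D<0$. The function $\rho(S)$ is smooth and increasing, and tends to $0$ as $S\downarrow T_c$.*

*Proof.* (a) The equality $D=0$ means that $f_\rho$ agrees with an affine function $p-qs$ at the three points $s_i=a_iS$. The function $f_\rho$ is strictly decreasing on $(0,\infty)$, because $s\coth s$ is strictly increasing there. Thus $q>0$.

The real analytic function $h(s)=f_\rho(s)-p+qs$ tends to $\pm\infty$ as $s\to\pm\infty$. It therefore has an odd number of real zeros, counted with multiplicity. The product $h(s)\sinh s$ has one zero more than $h$, and at most five by Lemma 1. So $h$ has exactly the three simple zeros $s_3<s_2<s_1$. The signs of $h'$ at these points are $+,-,+$, the same as those of the $c_i$. Using $\sum c_ia_i=0$, one obtains

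$$
\partial_SD=\sum_ic_ia_if_\rho'(s_i)=\sum_ic_ia_ih'(s_i)>0 .
$$

(b) For small $S$, $D(0,S)=-g_1g_2S^2/6+O(S^4)<0$. For $S>t_*$, one has $S>\tau_2(2S)$, so $D(0,S)>0$ by (14). The zero is unique by (a). On $(T_c,\infty)$, the continuous function $S-\tau_2(2S)$ does not vanish, by (14). It is positive for large $S$, and hence on the whole interval.

(c) Fix $S$. The function $E(\rho)=\rho D(\rho,S)$, considered for all real $\rho$, is an odd combination of six exponentials. It has at most five zeros, three of which are $0$ and $\pm1$. So it has at most one zero in $(0,1)$, counted with multiplicity. By (14),

$$
E'(0)=D(0,S),\qquad E'(1)=-S\,[z_\tau(0,2S)+z_\tau(2S,2S)]>0 .
$$

Thus $E$ is negative just to the left of $1$. There are three cases.

- If $S>T_c$, then $E$ is positive just to the right of $0$. It has one zero in $(0,1)$, with negative derivative.
- If $S<T_c$, the number of zeros in $(0,1)$ is even, and hence zero.
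- If $S=T_c$, the origin is a triple zero, which leaves none for $(0,1)$.

The implicit function theorem gives $\rho'(S)=-\partial_SD/\partial_\rho D>0$. The limit of $\rho(S)$ as $S\downarrow T_c$ is a zero of $D(\cdot,T_c)$ in $[0,1)$, so it equals $0$. ∎

For a cycle with intervals $T_1\ge T_2$, let $X^{(i)}$ be the state just before the impulse that opens the interval $T_i$. Thus

$$
X^{(2)}=e^{AT_1}(X^{(1)}+\lambda B),\qquad X^{(1)}=e^{AT_2}(X^{(2)}+\lambda B). \tag{15}
$$

If both states lie in $\Gamma$, they belong to $U$ and are exchanged by $Q$, by the uniqueness of the return time.

**Lemma 5.** *Statement (i) of Theorem 2 holds. There is at most one 2-cycle, and there is none if $T\le T_c$. A 2-cycle satisfies $CAX^{(2)}<0$. If it is not grazing, the positive matrix $(Q^2)'(X^{(i)})$ has Perron eigenvalue greater than one, for $i=1,2$.*

*Proof.* By Lemma 4(c), a 2-cycle has $S>T_c$ and $\rho=\rho(S)$. Whenever $S>T_c$, Lemma 4(b) gives $T_1\ge S>\tau_2(2S)$, so $z_\tau(T_1,2S)<0$. Hence

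$$
CAX^{(2)}=\lambda[z_\tau(0,2S)+z_\tau(T_1,2S)]<0 .
$$

By (5) and (13), also $\partial_\rho Y_1<0$ and $\partial_SY_1<0$ for $S>T_c$. Along the increasing curve $\rho=\rho(S)$, the value $Y_1$ therefore decreases strictly from the limit $\lambda z(0,T_c)$. It can equal $\theta=\lambda z(0,T)$ at most once, and only if $T>T_c$.

Next, let $J=\det\partial(Y_1,Y_2)/\partial(T_1,T_2)$. Since $Y_2-Y_1=\lambda\rho D$ and $\det\partial(T_1,T_2)/\partial(S,\rho)=-2S$,

$$
J=-\frac{\lambda}{2S}\Big[(D+\rho\,\partial_\rho D)\,\partial_SY_1-\rho\,\partial_SD\,\partial_\rho Y_1\Big].
$$

At the 1-cycle, $\rho=0$, $S=T$, and $\partial_SY_1=\lambda z_T(0,T)<0$. So $J$ has the sign of $D(0,T)$, which is that of $T-T_c$. At a 2-cycle, $D=0$, and the signs found above give $J<0$.

To relate $J$ to stability, put $\xi=e^{AT_1}(x+\lambda B)$ and $\eta=e^{AT_2}(\xi+\lambda B)$, and consider the map

$$
\mathbb R^5\ni(x,T_1,T_2)\mapsto(x-\eta,\ C\xi,\ C\eta).
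$$

At the 1-cycle or a non-grazing 2-cycle, its Jacobian determinant can be computed by a Schur complement in two ways. Eliminating $x$ from $x=\eta$ gives $\det(I-e^{2SA})\,J$. Eliminating $T_1,T_2$ from $C\xi=C\eta=\theta$ gives $(CAX^{(2)})(CAX^{(1)})\det(I-G')$, where $G(x)$ is the resulting value of $\eta$.

The map $G$ sends a neighborhood of $X^{(1)}$ in $\mathbb R^3$ into $\Gamma$ and agrees with $Q^2$ on $\Gamma$. Its Jacobian thus has the eigenvalues of $(Q^2)'$ and an additional zero eigenvalue. Since $\det(I-e^{2SA})>0$,

$$
\operatorname{sign}\det\big(I-(Q^2)'(X^{(1)})\big)=\operatorname{sign}J . \tag{16}
$$

For a 2-cycle, the determinant is negative, so there is a real eigenvalue greater than one. The Jacobians of $Q^2$ at $X^{(1)}$ and $X^{(2)}$ have the same spectrum.

For the 1-cycle, Lemma 3(c) and Perron's theorem give $\mu_1<\mu_2<0$. By (11), $\mu_1\mu_2<1$, so $\mu_2>-1$. By (16), $(1-\mu_1^2)(1-\mu_2^2)$ has the sign of $T-T_c$. This proves (i). ∎

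### 6.4 Convergence of sustained solutions

The first paragraph of the next proof adapts the argument for planar competitive maps cited in the Introduction.

**Lemma 6.** *Every sustained solution converges to the 1-cycle or to the 2-cycle.*

*Proof.* Put $d_n=X_{n+2}-X_n$. If some $d_n$ lies in $K\cup(-K)$, then by Lemma 3(d) the subsequent differences alternate between $K$ and $-K$. Otherwise, every $d_n$ lies in the interior of $L$ or of $-L$, and the second part of Lemma 3(d) shows that they alternate between these two cones. In both cases, the coordinates of $X_{2k}$ and $X_{2k+1}$ are eventually monotone. They are bounded by Lemma 3(b), so both sequences converge.

The return times are bounded, because the states are bounded, $A$ is Hurwitz, and $\theta>0$. The first coordinates satisfy

$$
(Q(x))_1=e^{-a_1\sigma(x)}(x_1+\lambda). \tag{17}
$$

Hence the return times also converge along even and along odd indices. Denote their limits by $T_1\ge T_2\ge0$. The corresponding limiting states satisfy (15), together with $CX^{(i)}=\theta$ and $CAX^{(i)}\le0$.

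Suppose that $T_2=0$. Since $\dot y$ vanishes between any two firings, it follows that $CAX^{(2)}=0$. On the other hand, (15) gives $X^{(2)}=e^{AT_1}(X^{(2)}+2\lambda B)$. This forces $T_1>0$ and $CAX^{(2)}=2\lambda z_\tau(T_1,T_1)<0$, a contradiction.

Thus $T_2>0$. The limit is the 1-cycle if $T_1=T_2$, and the 2-cycle otherwise. ∎

Call a subset of $\Gamma$ *unordered* if it contains no distinct points $x\le\tilde x$. Such a set meets every vertical line at most once. An unordered Borel set is therefore null, by Fubini's theorem. The set of initial states for which $X_{2k}$ tends to a given point is Borel.

**Lemma 7.** *The initial states of solutions converging to the 2-cycle form a null set. The same holds for the 1-cycle if $T\le T_c$.*

*Proof.* It suffices to show that the initial states leading to the cycle with a given phase form an unordered set. Suppose that two distinct ordered states give solutions $X_n,\tilde X_n$ with the same limits. Shifting the index and exchanging the solutions if necessary, assume that $X_0\le\tilde X_0$ and $X_{2k},\tilde X_{2k}\to X^{(1)}$. Then $d_n=\tilde X_n-X_n$ tends to zero, $(-1)^nd_n\gg0$ for $n\ge1$, and

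$$
d_{n+1}=M_nd_n .
$$

Here $M_n$ is the average of $Q'$ over the segment from $X_n$ to $\tilde X_n$, which lies in $U$.

*A non-grazing 2-cycle, or the 1-cycle with $T<T_c$.* The products $M_{2k+1}M_{2k}$ tend to $(Q^2)'(X^{(1)})$, whose Perron eigenvalue $\nu$ exceeds one by Lemma 5. If $\ell$ is its positive left eigenvector, then $\ell d_{2k+2}/\ell d_{2k}\to\nu$. This contradicts $d_n\to0$.

*A grazing 2-cycle.* Here $CAX^{(1)}=0$ and $CAX^{(2)}<0$. The image of the $n$th segment lies in the rectangle with corners $X_{n+1}$ and $\tilde X_{n+1}$. So $Q$ and, by (17), $\sigma$ converge uniformly on the even segments and on the odd segments.

By (10), $M_{2k}$ has a finite limit. The first column of this limit is nonzero. Otherwise $AX^{(2)}$ would be a nonzero multiple of $e^{AT_1}B$, and $\dot y$ would be a nonzero multiple of $g$ during the interval $T_1$. This is impossible, since $y=\theta$ at both ends of that interval.

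On the odd segments, $\sigma\to T_2>0$ and $CAQ\to0$. Hence $\delta\to+\infty$ in (10) for both coordinate vectors $v$. The first coordinate of $AQ$ tends to $-a_1X^{(1)}_1<0$, so both entries in the first row of $M_{2k+1}$ tend to $-\infty$. The upper left entry of the positive matrix $M_{2k+1}M_{2k}$ therefore tends to infinity. This again contradicts $d_n\to0$.

Together with Lemmas 5 and 6, the first case already shows that almost every solution stalls when $T<T_c$. This fact is used in the remaining case.

*The 1-cycle with $T=T_c$.* Now $\mu_1=-1$, and $\ell d_{2k+2}/\ell d_{2k}\to1$ as in the first case. Hence at least one of the two solutions, say $X_n$, does not converge to $X^*$ exponentially.

A left eigenvector $m$ of $Q'(X^*)$ for $\mu_2$ annihilates the positive right eigenvector for $\mu_1$, so its entries have opposite signs. Thus $|mv|$ is comparable to $|v|$ on $L\cup(-L)$. Moreover,

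$$
m(X_{n+1}-X^*)=\mu_2\,m(X_n-X^*)+o(|X_n-X^*|).
$$

If all the vectors $X_n-X^*$ lay in $L\cup(-L)$, the convergence would be exponential, since $|\mu_2|<1$. So one of them lies in the interior of $K$ or of $-K$. Passing to the next iterate if necessary, one obtains a point $\xi\gg X^*$ whose orbit tends to $X^*$. For some $k$, therefore,

$$
X^*\ll Q^{2k}(\xi)\ll\xi .
$$

Keep $\theta$ and $\xi$ fixed, and decrease $\lambda$ slightly. The first $2k$ iterates of $\xi$ remain defined, the strict inequalities persist for the new fixed point, and the nominal period becomes smaller than $T_c$. By Lemma 3(a),(d), $Q^{2k}$ is defined on the rectangle $\{x:X^*\le x\le\xi\}$ and maps it into itself. Every solution starting in this rectangle is sustained, which contradicts the result for $T<T_c$. ∎

### 6.5 Proof of Theorem 2

Lemmas 5–7 prove (i), (iii), and all of (ii) except the absence of a 2-cycle for $T\ge T_g$.

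Let $o=(0,0,\theta)^\top$ be the origin of the coordinates on $\Gamma$. Then

$$
y_o(t)=\theta e^{-a_3t}+\lambda g(t).
$$

By (6) and (7), $T\ge T_g$ holds if and only if $y_o(t)\ge\theta$ for some $t>0$.

Suppose that $T\ge T_g$. By (9), every $x\in\Gamma$ with $x\gg o$ belongs to $U$. This includes all of $\Delta$, so by Lemma 3(b) every such $x$ gives a sustained solution. In view of (iii), it follows that $T_g>T_c$.

Assume that a 2-cycle exists. Its states are positive, so $X^{(2)}\in U$. The response $y_{X^{(2)}}$ then has no stationary point at the level $\theta$, and the cycle is not grazing. Let $v\gg0$ be the Perron eigenvector of $(Q^2)'(X^{(i)})$. By Lemma 5, for small $\varepsilon>0$,

$$
Q^2(X^{(i)}+\varepsilon v)\gg X^{(i)}+\varepsilon v,\qquad Q^2(X^{(i)}-\varepsilon v)\ll X^{(i)}-\varepsilon v .
$$

The solutions starting at these two points are sustained. Since $Q^2$ preserves the order, their even iterates tend to limits that are $\gg X^{(i)}$ and $\ll X^{(i)}$, respectively. By Lemma 6, these limits belong to $\{X^*,X^{(1)},X^{(2)}\}$. So each of $X^{(1)}$ and $X^{(2)}$ lies strictly between the other two points of this set, which is impossible. This completes (ii). A loading dose produces $X_0\gg o$, so (v) follows as well.

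Suppose now that $T<T_g$. Then $y_o(t)<\theta$ for all $t>0$, and the same holds for $y_x$ whenever $x\in\Gamma$ is close enough to $o$. For small $t$ this follows from $\dot y_o(0)<0$, for large $t$ from the stability of $A$, and for the remaining $t$ from compactness. Thus a neighborhood of $o$ consists of stalling states.

After a loading dose $\lambda_0$, one has $X_0=\theta e^{At}B/g(t)$, where the crossing time $t$ tends to infinity with $\lambda_0$. Since $a_3$ is the smallest rate, $X_0\to o$. Hence all sufficiently large loading doses lead to stalling whenever $T<T_g$. If also $T>T_c$, the point $X^*$ is asymptotically stable by (i). This proves (iv). ∎

### 6.6 Proof of Theorem 1

(a) A solution satisfying (3) is sustained. If (3) holds on a set of positive area, Theorem 2(ii),(iii) shows that $T>T_c$ and that one of these solutions converges to the 1-cycle. Hence $r\ge R(T)>R_c$ by Lemma 2.

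Conversely, if $r>R_c$, then (8) gives $T^*>T_c$. The corresponding 1-cycle has the extreme outputs $y^*_{\min}$ and $y^*_{\max}$. By Theorem 2(i), it attracts a neighborhood of $X^*$.

(b) If (3) holds for all loading doses, then $T\ge T_g$ by the last paragraph of Section 6.5. By Theorem 2(v) and Lemma 2, $r\ge R(T)\ge R_g$. Conversely, if $r\ge R_g$, then (8) gives $T^*\ge T_g$, and Theorem 2(v) applies.

(c) The inequalities $1<R_c<R_g$ follow from Proposition 1, Lemma 2, and $T_c<T_g$. For the upper bound, put $s_i=a_iT_c$. By Lemma 4(c),

$$
0>\int_0^1\rho D(\rho,T_c)\sin(\pi\rho)\,d\rho=\sum_{i=1}^3\frac{\pi c_i}{s_i^2+\pi^2}.
$$

So the second divided difference of $\pi/(s^2+\pi^2)=\operatorname{Im}(s-\mathrm i\pi)^{-1}$ at $s_1,s_2,s_3$ is negative. It equals

$$
\operatorname{Im}\prod_{i=1}^3\frac1{s_i-\mathrm i\pi}=\frac{\pi\,(s_1s_2+s_1s_3+s_2s_3-\pi^2)}{\prod_i(s_i^2+\pi^2)} .
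$$

Thus $s_1s_2+s_1s_3+s_2s_3<\pi^2$, and the inequality of arithmetic and geometric means gives $s_1s_2s_3<\pi^3/(3\sqrt3)$. At $T=T_c$, the number $\varepsilon$ in Lemma 2 therefore satisfies

$$
\varepsilon<\frac{\zeta(3)}{12\sqrt3}<\frac1{17}.
$$

Hence $R_c<(1+\tfrac1{17})/(1-\tfrac1{17})=9/8$. ∎

## Conclusions

For a third-order cascade with distinct rates, a fixed dose given at a fixed output level realizes a 1-cycle spanning any positive corridor. The cycle attracts a set of positive measure exactly when the corridor ratio exceeds $R_c<9/8$, and it is approached after every loading dose exactly when the ratio is at least $R_g$. No other choice of threshold and dose improves either limit, because almost every sustained solution converges to the 1-cycle.

The best plant-independent bound on $R_c$ is not determined here; numerically, $R_c\approx1.064$ in the limit of equal rates. The proofs use the planarity of the return map and do not cover longer cascades, or rules that add a rescue dose after stalling.
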